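\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

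\title{Sharp Schatten Norm Bounds for Empirical Lagged (Cross-)Covariance Operators in Cartesian Product Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the empirical lag-$h$ cross-covariance operator between $m$ consecutive values of one Hilbert space-valued process and $n$ consecutive values of another. Its worst-case mean squared error is determined up to absolute constants in every Schatten norm, for all lags, Cartesian powers and sample sizes $N$. Only four moments are required, together with a summability condition that is weaker than $L^4$-$m$-approximability and cannot be relaxed. For covariance operators, the bound $m^3/N$ of K\"uhnert (2024) becomes $m^2/N$ in the Hilbert--Schmidt norm, where we also find the exact asymptotic constant, and $m\log m/N+(m\log m/N)^2$ in the operator norm. Consequences for eigenelements and Yule--Walker estimators are given.
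\end{abstract}

\section{Introduction}\label{sec:intro}

Many estimators for functional time series are built from the covariance structure of several consecutive observations. This applies to functional autoregressive (fAR) models, see \cite{Bosq}, and to moving average and invertible models, see \cite{AueKlepsch} and \cite{KRA}. The consecutive observations form an element of a Cartesian power $\cH^m$ of the underlying Hilbert space. For models of infinite order, $m$ has to grow with the sample size $N$, and the error of the empirical covariance operator on $\cH^m$ limits how fast it may grow.

Under $L^4$-$m$-approximability, \cite{HK} proved that the empirical covariance operator on $\cH$ has mean squared Hilbert--Schmidt (H-S) error $\mathrm O(1/N)$. Our starting point is Theorem 3.1 of \cite{Kuehnert}, which gives the bound $\mathrm O(mn\max\{|h|,m,n\}/N')$ for lag-$h$ cross-covariance operators with Cartesian powers $m,n$, where $N'$ is the number of summands in the estimator. Limits of the H-S error under a summability condition on mixed fourth moments were obtained in \cite{Kuehnert22}. The closest operator norm results concern Toeplitz estimators and their symbols under physical dependence. For real-valued processes and bandwidth $m$, \cite{WP} obtained a stochastic error $\mathrm O_{\Prob}(m/\sqrt N)$ with four moments. \cite{XW} reached the optimal order $\sqrt{m\log m/N}$ with more than four moments, polynomially decaying dependence and $m=\mathrm O(N^\gamma)$, where $\gamma<1$ is restricted by the other two conditions. For functional time series with $p>4$ moments, \cite{LQWD} bounded lag-window estimators uniformly in the frequency, with an additional term of order at least $mN^{2/p-1}$. Norms of Toeplitz matrices generated by independent real variables were studied by \cite{Meckes}, and in the rectangular case by \cite{Adamczak} and \cite{Onatski}.

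This article determines the worst-case order of the error in every Schatten norm $\|\cdot\|_q$, $1\le q\le\infty$, with no relation imposed between $h,m,n$ and $N'$. For instance, if $q\geq2$ and $n\le m\le N'$, the order of the mean squared error is
\begin{align}\label{eq:intro}
n^{2/q}\Big(\frac{m+nL}{N'}+\frac{mnL^2}{N'^2}\Big),\qquad L=\min\{q,2+\log n\}.
\end{align}
The case $q=2$ removes the factor $\max\{|h|,m,n\}$ from the theorem of \cite{Kuehnert}, and in this case we also identify the asymptotic constant. The case $q=\infty$ shows that the covariance operator on $\cH^m$ is estimated consistently in operator norm whenever $m\log m=\mathrm o(N)$. The orders for $q\ge2$ are attained by Gaussian white noise. Thus infinite dimension, nonlinear dependence and the absence of moments beyond the fourth cost only a constant factor. Finally, the approximation errors need only be summable against the weights $k^{-1/2}$, and we show that this is the exact threshold.

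Section \ref{sec:prelim} introduces the notation and the dependence condition. The results are stated in Section \ref{sec:main} and applied in Section \ref{sec:cons}. Section \ref{sec:concl} contains closing comments, and Appendix \ref{sec:proofs} the proofs.

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$. In particular, these constants depend neither on $q$ nor on the spaces or processes involved.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and basic definitions}

Let $\cH$ and $\cH_\star$ be real, separable Hilbert spaces. The power $\cH^m$ carries the norm $(\sum_i\|x_i\|^2)^{1/2}$, and $x\otimes y\coloneqq\langle x,\cdot\rangle y$. For a compact operator $A$ and $1\le q\le\infty$, the \emph{Schatten norm} $\|A\|_q$ is the $\ell^q$-norm of the singular values of $A$. It is nonincreasing in $q$, and $q=1,2,\infty$ give the nuclear, H-S and operator norm. For a random element $Z$ of a normed space, $\nu_p(Z)\coloneqq(\E\|Z\|^p)^{1/p}$. Minima and maxima are denoted by $\wedge$ and $\vee$, intervals of indices consist of integers, and $|I|$ is the cardinality of $I$. For $q\ge2$ and $a\in\N$ we put
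\[
L_q(a)\coloneqq\min\{q,2+\log a\}.
\]

\subsection{Comments on the dependence condition}

Let $(\zeta_t)_{t\in\Z}$ be independent random elements, not necessarily identically distributed. For integers $k\ge0$ let $\cF_{t,k}\coloneqq\sigma(\zeta_s:|s-t|<k)$, so that $\cF_{t,0}$ is trivial. For a centered process $\bX=(X_t)_{t\in\Z}$ in $\cH$ we use the near-epoch dependence coefficients
\[
\rho_{\bX}(k)\coloneqq\sup_{t\in\Z}\nu_4\big(X_t-\E[X_t\,|\,\cF_{t,k}]\big),
\qquad\text{and}\qquad
\Theta_{\bX}\coloneqq\sum_{j\ge0}2^{j/2}\rho_{\bX}(\lfloor2^{j-1}\rfloor).
\]
Note that $\rho_{\bX}(0)=\sup_t\nu_4(X_t)$.

For comparison, let $X_t=f(\varepsilon_t,\varepsilon_{t-1},\dots)$ have four moments, with $(\varepsilon_t)$ i.i.d., and let $X^{(k)}_t$ arise from $X_t$ by replacing $\varepsilon_{t-k},\varepsilon_{t-k-1},\dots$ with independent copies. \cite{HK} call $\bX$ \emph{$L^4$-$m$-approximable} if $\sum_k\nu_4(X_k-X_k^{(k)})<\infty$.

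\begin{proposition}\label{prop:dep}
We have $\Theta_{\bX}\asymp\sum_{k\ge0}(k+1)^{-1/2}\rho_{\bX}(k)$. If $X_t=f(\varepsilon_t,\varepsilon_{t-1},\dots)$ as above and each $\varepsilon_t$ is a function of $\zeta_t$, then
\[
\Theta_{\bX}\lesssim\nu_4(X_0)+\sum_{k\ge1}k^{-1/2}\,\nu_4\big(X_k-X_k^{(k)}\big).
\]
\end{proposition}

Conditions of this type are familiar from limit theory for partial sums, see \cite{McLeish} and \cite{MW}.

\begin{example}
Let $X_t=\varepsilon_t+\sum_{j\ge1}\phi_j(\varepsilon_{t-j})$ with centered i.i.d.\ innovations having four moments, and with operators $\phi_j$ of norm $\mathrm O(j^{-\beta})$, $\beta>1/2$. Independent centered variables $\xi_j$ in $\cH$ satisfy $\nu_4^2(\sum_j\xi_j)\le\sqrt3\sum_j\nu_4^2(\xi_j)$. Hence $\rho_{\bX}(k)=\mathrm O(k^{1/2-\beta})$, and $\Theta_{\bX}<\infty$ for $\beta>1$. If $\phi_j$ is $j^{-\beta}$ times the identity and $\varepsilon_0$ is not degenerate, $L^4$-$m$-approximability requires $\beta>3/2$.
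\end{example}

\section{Main results}\label{sec:main}

For processes $\bX=(X_k)$ in $\cH$ and $\bY=(Y_k)$ in $\cH_\star$ put
\[
X_k^{[m]}\coloneqq(X_k,\dots,X_{k-m+1})^\top,\qquad Y_k^{[n]}\coloneqq(Y_k,\dots,Y_{k-n+1})^\top.
\]

\begin{assumption}\label{as}
The processes $\bX$ and $\bY$ are centered, and $\Theta_{\bX},\Theta_{\bY}<\infty$ with respect to the same independent sequence $(\zeta_t)$.
\end{assumption}

\begin{remark}
Assumption 3.1 of \cite{Kuehnert} requires $L^4$-$m$-approximability with innovations $(\varepsilon_t)$ and $(\eta_t)$ that are independent across different times. We understand this, as it is used in the proof there, as independence of the pairs $\zeta_t=(\varepsilon_t,\eta_t)$. By Proposition \ref{prop:dep} it then implies our assumption. The stationarity of mixed fourth moments in Assumption 3.2 of that paper is not needed here.
\end{remark}

\subsection{Estimation of lagged cross-covariance operators}

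We call $(h,m,n,N)$ \emph{admissible} if $m,n\le N$ and $n-N\le h\le N-m$. The estimator and its error are
\[
\hat\sC^h_{\bX^{[m]},\bY^{[n]}}\coloneqq\frac1{N'}\sum_{k=m\vee(n-h)}^{N\wedge(N-h)}X^{[m]}_k\otimes Y^{[n]}_{k+h},
\qquad
\Delta\coloneqq\hat\sC^h_{\bX^{[m]},\bY^{[n]}}-\E\,\hat\sC^h_{\bX^{[m]},\bY^{[n]}},
\]
where $N'\ge1$ is the number of summands. If $\bX$ and $\bY$ are jointly weakly stationary, the expectation is the lag-$h$ cross-covariance operator $\sC^h_{\bX^{[m]},\bY^{[n]}}\coloneqq\E\,X_0^{[m]}\otimes Y_h^{[n]}$.

For $2\le q\le\infty$, with $d\coloneqq\min\{m,n,N'\}$ and $L\coloneqq L_q(d)$, define
\begin{align}\label{eq:rate}
r_q\coloneqq d^{2/q}\bigg[\frac{mn}{dN'}+\frac{d\max\{m,n,N'\}\,L}{N'^2}+\frac{(m\wedge N')(n\wedge N')\,L^2}{N'^2}\bigg].
\end{align}
This equals \eqref{eq:intro} if $n\le m\le N'$, and $r_2\asymp mn/N'$ in all cases. For $1\le q<2$ define $r_q\coloneqq mn\,(N')^{2/q-2}$.

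\begin{theorem}\label{thm:upper}
Under Assumption \ref{as}, for all admissible $(h,m,n,N)$ and all $1\le q\le\infty$,
\[
\E\|\Delta\|_q^2\lesssim\Theta_{\bX}^2\Theta_{\bY}^2\,r_q.
\]
In the H-S norm we have the explicit bound $\E\|\Delta\|_2^2\le8\,\Theta_{\bX}^2\Theta_{\bY}^2\,mn/N'$.
\end{theorem}

There is no choice of the parameters for which the order $r_q$ can be improved.

\begin{theorem}\label{thm:lower}
Let $(h,m,n,N)$ be admissible.
\begin{enumerate}
\item[\textnormal{(a)}] If $\bX,\bY$ are independent sequences of i.i.d.\ real standard Gaussian variables, then $\E\|\Delta\|_q^2\gtrsim r_q$ for all $2\le q\le\infty$.
\item[\textnormal{(b)}] If $\cH,\cH_\star$ are infinite-dimensional, there are independent centered i.i.d.\ sequences $\bX,\bY$ with $\Theta_{\bX}=\Theta_{\bY}=1$ and $\E\|\Delta\|_q^2\ge r_q/2$ for all $1\le q<2$.
\end{enumerate}
\end{theorem}

In the H-S norm, the asymptotic constant can be computed for every pair of stationary processes.

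\begin{theorem}\label{thm:const}
Let Assumption \ref{as} hold, let each of $\bX,\bY$ be weakly stationary, and put $\gamma_{\bX}(k)\coloneqq\E\langle X_0,X_k\rangle$ and $\gamma_{\bY}(k)\coloneqq\E\langle Y_0,Y_k\rangle$. Along any admissible sequence with $N'\to\infty$ and $\max\{|h|,m,n\}\to\infty$,
\[
\frac{N'}{mn}\,\E\|\Delta\|_2^2\longrightarrow\sum_{k\in\Z}\gamma_{\bX}(k)\gamma_{\bY}(k),
\]
and the series converges absolutely.
\end{theorem}

\begin{remark}
(a) The case $q=2$ of Theorem \ref{thm:upper} is the easy one. It amounts to a variance bound for sample cross-covariances that is uniform in the lag, and such bounds are known under physical dependence, see \cite{WP}. The limit in Theorem \ref{thm:const} is the Hilbert space form of the large-lag variance formula of \cite{Bartlett}.

(b) The main work lies in the case $q>2$. We follow \cite{XW} in passing to finitely dependent processes and to the symbol of a Toeplitz matrix, and we use the estimate of \cite{Latala} for Gaussian chaoses. Four moments suffice because of the following observation. Two parts of the error are sensitive to heavy tails, namely products of observations that are close in time, and stretches of $m\wedge n$ observations with a large sum of squares. Each is so small that even its H-S norm obeys the bound claimed for the operator norm. What remains is dominated by a Gaussian chaos.
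\end{remark}

\subsection{Estimation of lagged covariance operators}

For $\bX=\bY$ and $m=n$ we write $\hat\sC^h_{\bX^{[m]}}$ and $\sC^h_{\bX^{[m]}}$, omitting $h$ if $h=0$ and $[m]$ if $m=1$. Let $\omega(x)\coloneqq x+x^2$.

\begin{corollary}\label{cor:cov}
Let $\bX$ be centered and weakly stationary with $\Theta_{\bX}<\infty$. For $|h|+m\le N/2$ and $2\le q\le\infty$,
\[
\E\big\|\hat\sC^h_{\bX^{[m]}}-\sC^h_{\bX^{[m]}}\big\|_q^2\lesssim\Theta_{\bX}^4\,m^{2/q}\,\omega\Big(\frac{mL_q(m)}N\Big).
\]
The reverse inequality holds for standard Gaussian white noise in $\R^2$.
\end{corollary}

Suppose that $\dim\cH\ge2$ and $|h|+m\le N/2$. Then all such processes admit mean square consistent estimation by $\hat\sC^h_{\bX^{[m]}}$ in the H-S norm if and only if $m^2=\mathrm o(N)$, and in the operator norm if and only if $m\log m=\mathrm o(N)$. Corollary 3.1 of \cite{Kuehnert} requires $m^2(m+|h|)=\mathrm o(N)$ for either conclusion.

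Our last result shows that the summability condition in Proposition \ref{prop:dep} is sharp, already for $m=1$ and $h=0$.

\begin{proposition}\label{prop:nec}
Let $(b_k)_{k\ge1}$ be positive and nonincreasing with $\sum_kk^{-1/2}b_k=\infty$. Then there is a centered real process $X_t=f(\varepsilon_t,\varepsilon_{t-1},\dots)$ with i.i.d.\ innovations and moments of all orders such that $\nu_4(X_k-X_k^{(k)})\le b_k$ for all $k\geq1$, and $N\,\E|\hat\sC_{\bX}-\sC_{\bX}|^2\to\infty$.
\end{proposition}

\section{Consequences of our results}\label{sec:cons}

In this section $\bX$ is as in Corollary \ref{cor:cov} and $m\le N/2$. We abbreviate $\sC=\sC_{\bX^{[m]}}$ and $\hat\sC=\hat\sC_{\bX^{[m]}}$.

\subsection{Consequences for eigenelements}

Let $(\lambda_j,c_j)$ and $(\hat\lambda_j,\hat c_j)$ be the eigenpairs of $\sC$ and $\hat\sC$, with the eigenvalues in decreasing order. The Lidskii--Mirsky inequality, see \cite{Simon}, Chapter 1, bounds the $\ell^q$-norm of $(\hat\lambda_j-\lambda_j)_j$ by $\|\hat\sC-\sC\|_q$. For $1\le k\le m$, H\"older's inequality and Corollary \ref{cor:cov} with $q=2+\log(m/k)$ therefore give
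\[
\E\max_{|J|=k}\frac1k\sum_{j\in J}|\hat\lambda_j-\lambda_j|^2\le k^{-2/q}\,\E\|\hat\sC-\sC\|_q^2\lesssim\Theta_{\bX}^4\,\omega\Big(\frac{m\log(em/k)}N\Big).
\]
The case $k=1$ bounds $\E\sup_j|\hat\lambda_j-\lambda_j|^2$. The logarithm disappears when $k$ is proportional to $m$.

Now let $\lambda_1>\dots>\lambda_{k+1}$, put $\Lambda_k\coloneqq\max_{j\le k}(\lambda_j-\lambda_{j+1})^{-1}$, and choose signs so that $\langle\hat c_j,c_j\rangle\ge0$. Lemma 4.3 of \cite{Bosq} gives $\|\hat c_j-c_j\|\le2\sqrt2\Lambda_k\|\hat\sC-\sC\|_\infty$ for $j\le k$. Hence
\[
\E\max_{j\le k}\|\hat c_j-c_j\|^2\lesssim\Lambda_k^2\,\Theta_{\bX}^4\,\omega\Big(\frac{m\log(em)}N\Big).
\]
The corresponding bounds in Section 4.1 of \cite{Kuehnert} have the orders $m^3/N$ and $\Lambda_k^2m^3/N$.

\subsection{Consequences for estimating fAR parameters}

Let $\mathscr D=\sC^1_{\bX^{[m]},\bX}$, with empirical version $\hat{\mathscr D}$, and let $\vartheta>0$. The Tychonoff-regularized Yule--Walker estimator of order $m$ is $\hat\Psi\coloneqq\hat{\mathscr D}(\hat\sC+\vartheta)^{-1}$, and its population version is $\Psi\coloneqq\mathscr D(\sC+\vartheta)^{-1}$. We have
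\[
\hat\Psi-\Psi=\big[(\hat{\mathscr D}-\mathscr D)-\Psi(\hat\sC-\sC)\big](\hat\sC+\vartheta)^{-1}.
\]
Since $\hat\sC$ is positive semi-definite, the last factor has norm at most $1/\vartheta$. We use Theorem \ref{thm:upper} with $q=2$, $n=1$ for the first difference, and Corollary \ref{cor:cov} with $q=\infty$ for the second. This yields
\[
\E\|\hat\Psi-\Psi\|_2^2\lesssim\frac{\Theta_{\bX}^4}{\vartheta^2}\bigg[\frac mN+\|\Psi\|_2^2\,\omega\Big(\frac{m\log(em)}N\Big)\bigg].
\]

\section{Concluding remarks}\label{sec:concl}

With four moments and approximation errors that are summable against $k^{-1/2}$, empirical lagged (cross-)covariance operators on Cartesian powers satisfy the same bounds as for Gaussian white noise, in all Schatten norms between the H-S and the operator norm. The bounds are uniform in the lag and sharp for all Cartesian powers and sample sizes.

Two limitations should be kept in mind. We give a numerical constant only for $q=2$. Moreover, the lower bounds concern the empirical operator, and do not exclude better rates for estimators that exploit the decay of the covariances, such as banded ones. Exact constants for $q>2$ and limit distributions of the errors are natural further questions.

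\begin{thebibliography}{99}

\bibitem[Adamczak(2013)]{Adamczak}
Adamczak, R. (2013). On the operator norm of random rectangular Toeplitz matrices. In {\em High Dimensional Probability VI}. Basel: Birkh\"auser.

\bibitem[Aue and Klepsch(2017)]{AueKlepsch}
Aue, A. and J. Klepsch (2017). Estimating functional time series by moving average model fitting. arXiv:1701.00770.

\bibitem[Bartlett(1946)]{Bartlett}
Bartlett, M. S. (1946). On the theoretical specification and sampling properties of autocorrelated time-series. {\em Supplement to the Journal of the Royal Statistical Society 8}, 27--41.

\bibitem[Bosq(2000)]{Bosq}
Bosq, D. (2000). {\em Linear Processes in Function Spaces}. New York: Springer.

\bibitem[H\"ormann and Kokoszka(2010)]{HK}
H\"ormann, S. and P. Kokoszka (2010). Weakly dependent functional data. {\em Annals of Statistics 38}, 1845--1884.

\bibitem[K\"uhnert(2022)]{Kuehnert22}
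K\"uhnert, S. (2022). Lagged covariance and cross-covariance operators of processes in Cartesian products of abstract Hilbert spaces. {\em Electronic Journal of Statistics 16}, 4823--4862.

\bibitem[K\"uhnert(2024)]{Kuehnert}
K\"uhnert, S. (2024). Estimating lagged (cross-)covariance operators of $L^p$-$m$-approximable processes in Cartesian product Hilbert spaces. arXiv preprint, version of August 23, 2024.

\bibitem[K\"uhnert et~al.(2024)]{KRA}
K\"uhnert, S., G. Rice, and A. Aue (2024). Estimating invertible processes in Hilbert spaces, with applications to functional ARMA processes. arXiv:2407.12221.

\bibitem[Lata{\l}a(2006)]{Latala}
Lata{\l}a, R. (2006). Estimates of moments and tails of Gaussian chaoses. {\em Annals of Probability 34}, 2315--2331.

\bibitem[Ledoux and Talagrand(1991)]{LT}
Ledoux, M. and M. Talagrand (1991). {\em Probability in Banach Spaces}. Berlin: Springer.

\bibitem[Li et~al.(2025)]{LQWD}
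Li, B., X. Qiao, W. Wu, and H. Dette (2025). Convergence of covariance and spectral density estimates for high-dimensional functional time series. arXiv:2512.13310.

\bibitem[Maxwell and Woodroofe(2000)]{MW}
Maxwell, M. and M. Woodroofe (2000). Central limit theorems for additive functionals of Markov chains. {\em Annals of Probability 28}, 713--724.

\bibitem[McLeish(1975)]{McLeish}
McLeish, D. L. (1975). A maximal inequality and dependent strong laws. {\em Annals of Probability 3}, 829--839.

\bibitem[Meckes(2007)]{Meckes}
Meckes, M. W. (2007). On the spectral norm of a random Toeplitz matrix. {\em Electronic Communications in Probability 12}, 315--325.

\bibitem[Onatski(2025)]{Onatski}
Onatski, A. (2025). Precise asymptotics for the norm of large random rectangular Toeplitz matrices. arXiv:2509.04349.

\bibitem[Simon(2005)]{Simon}
Simon, B. (2005). {\em Trace Ideals and Their Applications} (2 ed.). Providence: American Mathematical Society.

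\bibitem[Vershynin(2018)]{Vershynin}
Vershynin, R. (2018). {\em High-Dimensional Probability}. Cambridge: Cambridge University Press.

\bibitem[Wu and Pourahmadi(2009)]{WP}
Wu, W. B. and M. Pourahmadi (2009). Banding sample autocovariance matrices of stationary processes. {\em Statistica Sinica 19}, 1755--1768.

\bibitem[Xiao and Wu(2012)]{XW}
Xiao, H. and W. B. Wu (2012). Covariance matrix estimation for stationary time series. {\em Annals of Statistics 40}, 466--493.

\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

We write $T=N'$. The letters $g,g'$ stand for independent families of i.i.d.\ standard Gaussian variables. Symmetrization, the contraction principle and Gaussian concentration are used in their standard forms, see \cite{LT}. For a sequence $u$ and $A\subset\Z$, the sequence $u\one_A$ equals $u$ on $A$ and zero elsewhere.

A process $U$ is called \emph{$K$-local}, $K\in\N$, if each $U_t$ is centered, $\cF_{t,K}$-measurable and satisfies $\nu_4(U_t)\le1$. Then $U\one_A$ is also $K$-local.

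\begin{proof}[\textbf{Proof of Proposition \ref{prop:dep}}]
Conditional expectations are contractions in $L^4$, so
\begin{align}\label{eq:mono}
\rho_{\bX}(k')\le2\rho_{\bX}(k),\qquad k'\ge k.
\end{align}
The first claim follows by comparing $\rho_{\bX}(2^{j-1})$ with the terms in the dyadic blocks before and after $2^{j-1}$. For the second, choose the copies in $X_t^{(k)}$ independent of $(\zeta_s)$. Then $X_t-\E[X_t|\cF_{t,k}]=\E[X_t-X_t^{(k)}\,|\,(\zeta_s)_{s\in\Z}]$, and thus $\rho_{\bX}(k)\le\nu_4(X_k-X_k^{(k)})$.
\end{proof}

Put $a_j\coloneqq\rho_{\bX}(\lfloor2^{j-1}\rfloor)$, and define $a'_j$ in the same way from $\bY$. The difference $\E[X_t|\cF_{t,2^j}]-\E[X_t|\cF_{t,\lfloor2^{j-1}\rfloor}]$ has $L^4$-norm at most $a_j$. Under Assumption \ref{as}, telescoping therefore gives $2^j$-local processes $U^j,V^j$ with
\begin{align}\label{eq:dyadic}
X_t=\sum_{j\ge0}a_jU^j_t,\quad Y_t=\sum_{j\ge0}a'_jV^j_t\quad\text{in }L^4,\qquad
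\sum_j2^{j/2}a_j=\Theta_{\bX},\quad\sum_j2^{j/2}a'_j=\Theta_{\bY}.
\end{align}
Our aim is thus a mean square bound proportional to $KK'$ for a $K$-local and a $K'$-local process.

\subsection{Auxiliary results}

Let $a\le b$, let $D$ be an interval of length $a+b-1$, and let $c=(c_l)_{l\in D}$ be H-S operators between two fixed Hilbert spaces. We write $M(c)$ for an $a\times b$ or $b\times a$ block Toeplitz matrix with consecutive diagonals $c_l$. Reversing the order of the rows or columns does not change Schatten norms, so Hankel matrices are covered as well. Cut $D$ into consecutive intervals $I_0,I_1,\dots$ of length $a$, the last possibly shorter, and put
\[
F_\theta(c)\coloneqq\Big(\sum_{l\in I_r}e^{\ii l\theta}c_l\Big)_{r\ge0},\qquad\theta\in\R.
\]
This is an element of the Hilbert direct sum of the complexified H-S spaces.

\begin{lemma}\label{lem:toep}
We have $\|M(c)\|_2^2\le a\sum_l\|c_l\|_2^2$. If $c$ is random, $2\le q\le\infty$ and $L=L_q(a)$, then
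\[
\nu_4\big(\|M(c)\|_q\big)\lesssim a^{1/q}\sup_\theta\nu_{2L}\big(F_\theta(c)\big).
\]
\end{lemma}

\begin{proof}
Each diagonal has at most $a$ entries, which gives the first claim. After taking adjoints, reversing and shifting indices, we may assume that $M(c)=(c_{i-j})_{0\le j<a,\,0\le i<b}$. Then $I_r=D\cap((r-1)a,ra]$. Put $c_l=0$ outside $D$.

Let $C_r$ be the $2a\times2a$ block circulant whose $(j,i)$ entry is $c_{ra+u}$, where $u\in(-a,a]$ and $u\equiv i-j$ modulo $2a$. The columns of $M(c)$ with index in $[ra,(r+1)a)$ form a submatrix of $C_r$. Hence $M(c)$ is a submatrix of $[C_0\ C_1\ \cdots]$. The discrete Fourier transform block-diagonalizes all $C_r$ simultaneously. It turns $[C_0\ C_1\ \cdots]$ into the direct sum, over the $2a$ frequencies $\theta=\pi f/a$, $0\le f<2a$, of the block rows
\[
\Big[\,e^{-\ii ra\theta}\sum_{l\in I_r\cup I_{r+1}}e^{\ii l\theta}c_l\,\Big]_{r\ge0}.
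\]
Such a row has H-S norm at most $2\|F_\theta(c)\|$. Since $2\le L\le q$,
\[
\|M(c)\|_q\le\|M(c)\|_L\le2\Big(\sum_\theta\|F_\theta(c)\|^L\Big)^{1/L}.
\]
By Minkowski's inequality, the right side has $L^{2L}$-norm at most $2(2a)^{1/L}\sup_\theta\nu_{2L}(F_\theta(c))$. Finally, $2L\ge4$ and $a^{1/L}\le e\,a^{1/q}$.
\end{proof}

Cut $\Z$ into consecutive blocks of length $2K$. By \emph{$K$-block signs} we mean a random sequence $\epsilon=(\epsilon_s)$ that is constant on each block, whose values on the blocks are independent uniform signs, and which is independent of everything else.

\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item[\textnormal{(a)}] For $K$-block signs, finitely many vectors $z_s$ in a normed space and $p\ge1$, we have $\nu_p(\sum_s\epsilon_sz_s)\le\sqrt{\pi K}\,\nu_p(\sum_sg_sz_s)$.
\item[\textnormal{(b)}] For a finite array $(A_{st})$ in a Hilbert space and $p\ge2$,
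\[
\nu_p^2\Big(\sum_{s,t}g_sg'_tA_{st}\Big)\lesssim\sigma_0+p(\sigma_2+\sigma_3)+p^2\sigma_1,
\]
where $\sigma_0\coloneqq\sum_{s,t}\|A_{st}\|^2$ and, with suprema over real Euclidean unit balls,
\[
\sigma_1\coloneqq\sup_x\sum_t\Big\|\sum_sx_sA_{st}\Big\|^2,\quad
\sigma_2\coloneqq\sup_y\sum_s\Big\|\sum_ty_tA_{st}\Big\|^2,\quad
\sigma_3\coloneqq\sup_z\Big\|\sum_{s,t}z_{st}A_{st}\Big\|^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Realize $\epsilon_s$ as the sign of the sum of the $g_t$ over the block containing $s$. Then $\E[g_s|\epsilon]=\epsilon_s/\sqrt{\pi K}$, and Jensen's inequality applies.

(b) Let $A_{stk}$ be the coordinates of $A_{st}$ in an orthonormal basis of the real span of the array, and let $g''$ be a third Gaussian family. Theorem 1 of \cite{Latala} for chaoses of order three states that
\[
\nu_p^2\Big(\sum_{s,t,k}A_{stk}g_sg'_tg''_k\Big)\lesssim p\sigma_0+p^2(\sigma_1+\sigma_2+\sigma_3)+p^3\sup_{x,y}\Big\|\sum_{s,t}x_sy_tA_{st}\Big\|^2.
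\]
The last supremum is at most $\sigma_1$. The left side equals $\nu_p^2(g''_1)\,\nu_p^2(\sum_{s,t}g_sg'_tA_{st})$, and $\nu_p^2(g''_1)\asymp p$.
\end{proof}

Next we define the \emph{truncation at scale $a$} of a process $U$. For $r\in\Z$ let
\[
Q_r\coloneqq((r-1)a,ra],\qquad G_r\coloneqq\sum_{s\in Q_r}\|U_s\|^2,\qquad W_r\coloneqq G_r\one\{G_r>2a\}.
\]
For $s\in Q_r$ put $U^\sharp_s\coloneqq U_s\one\{G_r>2a\}$ and $U_s^\flat\coloneqq U_s-U_s^\sharp$.

\begin{lemma}\label{lem:trunc}
If $U$ is $K$-local, then $\E W_r^2\le16Ka$ and $\E W_r\le8K$. Every interval $I$ satisfies $\sum_{s\in I}\|U^\flat_s\|^2\le2|I|+4a$. If $|I|\ge a$, then also $\sum_{s\in I}\E\|U_s^\sharp\|^2\le24K|I|/a$.
\end{lemma}

\begin{proof}
Each $U_s$ is independent of $U_t$ for all but at most $4K$ indices $t$, so $\operatorname{Var}G_r\le4Ka$. Since $\E G_r\le a$, we have $W_r\le2|G_r-\E G_r|$. Moreover, $W_r\le W_r^2/(2a)$. This proves the moment bounds. The other claims follow because $I$ meets at most $|I|/a+2$ of the $Q_r$.
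\end{proof}

In the next lemma, an element of $\cH$ is regarded as an operator from $\R$ to $\cH$.

\begin{lemma}\label{lem:linear}
Let $U$ be $K$-local, and let $M(U)$ be an $a\times b$ or $b\times a$ Toeplitz matrix with diagonals $(U_s)_{s\in D}$, where $a\le b$. For $2\le q\le\infty$ and $L=L_q(a)$,
\[
\nu_4^2\big(\|M(U)\|_q\big)\lesssim K\,a^{2/q}(b+aL).
\]
\end{lemma}

\begin{proof}
If $K\ge a$, the bound $\nu_4^2(\|M(U)\|_2)\le ab\le Kb$ suffices. So let $K<a$. By the triangle inequality we may assume that $U$ vanishes on every second block of length $2K$. The remaining blocks are independent and centered. At the cost of a constant factor, symmetrization allows us to replace $U$ by $\epsilon U=(\epsilon_sU_s)$, with $K$-block signs $\epsilon$.

For deterministic $u$, the map $x\mapsto F_\theta((x_su_s)_s)$ has squared Lipschitz constant at most $\max_r\sum_{s\in I_r}\|u_s\|^2$. Lemma \ref{lem:gauss}(a) and Gaussian concentration give
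\begin{align}\label{eq:lin}
\nu_{2L}^2\big(F_\theta(\epsilon u)\big)\lesssim K\Big(\sum_{s\in D}\|u_s\|^2+L\max_r\sum_{s\in I_r}\|u_s\|^2\Big).
\end{align}
Truncate $U$ at scale $a$, condition on $U$, and let $W$ be the sum of those $W_r$ for which $Q_r$ meets $D$. The right side of \eqref{eq:lin} is $\lesssim K(b+aL)$ for $u=U^\flat$, and $\lesssim KLW$ for $u=U^\sharp$. The Cauchy--Schwarz inequality also gives $\|F_\theta(\epsilon U^\sharp)\|^2\le aW$. Applying Lemma \ref{lem:toep} conditionally on $U$ and then integrating, we obtain
\[
\nu_4^2\big(\|M(\epsilon U)\|_q\big)\lesssim a^{2/q}\big[K(b+aL)+\min\{KL,a\}\,\nu_2(W)\big].
\]
The sum $W$ has $\lesssim b/a$ terms. As $K<a$, the variables $W_r$ and $W_{r'}$ are independent for $|r-r'|\ge3$. Lemma \ref{lem:trunc} thus yields $\nu_2(W)\lesssim Kb/a+\sqrt{Kb}$. Consequently,
\[
\min\{KL,a\}\,\nu_2(W)\lesssim a\cdot\frac{Kb}a+\sqrt{KLa}\,\sqrt{Kb}\lesssim K(b+aL).\qedhere
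\]
\end{proof}

\subsection{The Toeplitz part of the estimator}

In this subsection, $2\le q\le\infty$, $n\le\mu\coloneqq m\wedge T$, $L=L_q(n)$, and
\[
R\coloneqq T^2r_q=n^{2/q}\big[mT+n(m\vee T)L+n\mu L^2\big].
\]
Fix an interval $J$ of length $T$ and put $D\coloneqq[1-m-h,\,n-1-h]$, so that $n\le|D|\le2m$. For sequences $u$ in $\cH$ and $v$ in $\cH_\star$ define
\[
c_l(u,v)\coloneqq\sum_{t\in J}u_{t+l}\otimes v_t,\quad l\in D,\qquad
B(u,v)\coloneqq\big(c_{j-i-h}(u,v)\big)_{0\le j<n,\,0\le i<m}.
\]
Throughout, $U$ is $K$-local in $\cH$ and $V$ is $K'$-local in $\cH_\star$.

\begin{lemma}\label{lem:indep}
If $\tilde V$ is a copy of $V$ that is independent of $U$, then $\E\|B(U,\tilde V)\|_q^2\lesssim KK'R$.
\end{lemma}

\begin{proof}
As before, we may assume that $U$ vanishes on every second block of length $2K$, and $\tilde V$ on every second block of length $2K'$. Symmetrizing one process after the other, it suffices to bound $B(\epsilon U,\epsilon'\tilde V)$, with independent $K$-block signs $\epsilon$ and $K'$-block signs $\epsilon'$. Truncate both processes at scale $n$ and write
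\begin{align}\label{eq:three}
B(\epsilon U,\epsilon'\tilde V)=B(\epsilon U^\sharp,\epsilon'\tilde V)+B(\epsilon U^\flat,\epsilon'\tilde V^\sharp)+B(\epsilon U^\flat,\epsilon'\tilde V^\flat).
\end{align}

We bound the first two terms in the H-S norm. The products of signs belonging to different pairs of blocks are orthonormal, and for fixed $l$ each pair of blocks occurs in at most $2(K\wedge K')$ summands of $c_l$. Hence, for deterministic $u,v$,
\[
\E\|B(\epsilon u,\epsilon'v)\|_2^2\le2n(K\wedge K')\sum_{t\in J}\|v_t\|^2\sum_{s\in t+D}\|u_s\|^2.
\]
By independence and Lemma \ref{lem:trunc}, the double sum has expectation $\lesssim KmT/n$ for $(u,v)=(U^\sharp,\tilde V)$, and $\lesssim K'mT/n$ for $(u,v)=(U^\flat,\tilde V^\sharp)$. Both terms therefore contribute $\lesssim KK'mT$.

For the last term in \eqref{eq:three}, condition on $u=U^\flat$ and $v=\tilde V^\flat$. Lemma \ref{lem:gauss}(a), applied twice, and Lemma \ref{lem:toep} with $a=n$ give
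\[
\E\|B(\epsilon u,\epsilon'v)\|_q^2\lesssim KK'\,n^{2/q}\sup_\theta\nu_{2L}^2\Big(\sum_{t\in J}\sum_{s\in t+D}g_sg'_tA_{st}\Big),
\]
where $A_{st}\coloneqq(\one\{s-t\in I_r\}\,e^{\ii(s-t)\theta}u_s\otimes v_t)_r$. For an interval $I$, Lemma \ref{lem:trunc} shows that
\[
\alpha(I)\coloneqq\sum_{s\in I}\|u_s\|^2\le2|I|+4n,\qquad
\beta(I)\coloneqq\sum_{t\in I\cap J}\|v_t\|^2\le2(|I|\wedge T)+4n.
\]
The $I_r$ partition $D$ and have length at most $n$. Applying the Cauchy--Schwarz inequality in each component $r$, we find
\begin{align*}
\sigma_0&=\sum_{t\in J}\|v_t\|^2\alpha(t+D)\lesssim mT,\\
\sigma_1&\le\sup_x\sum_{t\in J}\|v_t\|^2\sum_r\alpha(t+I_r)\sum_{s\in t+I_r}x_s^2\le6n\max_s\beta(s-D)\lesssim n\mu,\\
\sigma_2&\le\sup_y\sum_s\|u_s\|^2\sum_r\beta(s-I_r)\sum_{t\in(s-I_r)\cap J}y_t^2\le6n\max_t\alpha(t+D)\lesssim nm,\\
\sigma_3&\le\max_r\sum_{t\in J}\|v_t\|^2\alpha(t+I_r)\lesssim nT.
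\end{align*}
These bounds do not depend on $u$, $v$ or $\theta$. Lemma \ref{lem:gauss}(b) with $p=2L$ completes the proof.
\end{proof}

We turn to products of observations that are close in time. Let $\bar K\coloneqq K\vee K'$ and $P_b\coloneqq(2\bar K(b-1),2\bar Kb]$ for $b\in\Z$.

\begin{lemma}\label{lem:near}
For each $\delta\in\{-1,0,1,2\}$ we have $\sum_{b\in\Z}\E\|B(U\one_{P_b},V\one_{P_{b+\delta}})\|_2^2\lesssim KK'R$.
\end{lemma}

\begin{proof}
Cut $D$ into at most $3m/\mu$ intervals of length at most $\mu$, and let $D'$ be one of them. We claim that
\begin{align}\label{eq:near}
\sum_b\E\sum_{l\in D'}\big\|c_l(U\one_{P_b},V\one_{P_{b+\delta}})\big\|_2^2\lesssim KK'\,T\log(e\mu).
\end{align}
Fix $b$, and put $u=U\one_{P_b}$ and $v=V\one_{P_{b+\delta}\cap J}$. Only lags in the interval $D''\coloneqq D'\cap(P_b-P_{b+\delta})$ contribute, and $|D''|\le\mu\wedge4\bar K$.

Suppose first that $K\le K'$. Let $H$ be the matrix $(u_{t+l})$ with rows $l\in D''$ and columns $t\in P_{b+\delta}$, acting on real vectors. Expanding the $v_t$ in an orthonormal basis of $\cH_\star$ gives
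\[
\sum_{l\in D''}\Big\|\sum_tu_{t+l}\otimes v_t\Big\|_2^2\le\|H\|_\infty^2\sum_{t\in P_{b+\delta}\cap J}\|V_t\|^2.
\]
Lemma \ref{lem:linear} yields $\nu_4^2(\|H\|_\infty)\lesssim K\bar K\log(e\mu)=KK'\log(e\mu)$. By the Cauchy--Schwarz inequality, the right side above has expectation $\lesssim KK'\log(e\mu)\,|P_{b+\delta}\cap J|$. Summing over $b$ proves \eqref{eq:near}.

If $K>K'$, write $c_l(u,v)=\sum_{s\in P_b\cap(J+D')}U_s\otimes v_{s-l}$ for $l\in D''$, and use the matrix $H=(v_{s-l})_{l\in D'',\,s\in P_b}$ instead. Now $\nu_4^2(\|H\|_\infty)\lesssim K'\bar K\log(e\mu)=KK'\log(e\mu)$. The $b$-th term in \eqref{eq:near} is therefore $\lesssim KK'\log(e\mu)\,|P_b\cap(J+D')|$. Since $|J+D'|\le2T$, \eqref{eq:near} follows again.

We sum \eqref{eq:near} over the intervals $D'$ and use the first claim of Lemma \ref{lem:toep}. As $mT/\mu=m\vee T$ and $n\log(\mu/n)\le\mu$, the sum in the lemma is
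\[
\lesssim KK'\,n(m\vee T)\log(e\mu)\le KK'\big[mT+n(m\vee T)\log(en)\big].
\]
It remains to note that $\log(en)\le n^{2/q}L$. This is clear if $L=2+\log n$. If $L=q$, it follows from $\log n\le\frac q2(n^{2/q}-1)$.
\end{proof}

\begin{lemma}\label{lem:B}
We have $\E\|B(U,V)-\E B(U,V)\|_q^2\lesssim KK'R$.
\end{lemma}

\begin{proof}
Every pair $(b,b')\in\Z^2$ has a unique representation $(4i+b_0,\,4i'+b_0+\delta)$ with $b_0\in\{0,1,2,3\}$ and $\delta\in\{-1,0,1,2\}$. Thus $B(U,V)$ is a sum of 16 terms of the form
\[
\sum_{i,i'}B(U_{(i)},V_{(i')}),\qquad U_{(i)}\coloneqq U\one_{P_{4i+b_0}},\quad V_{(i)}\coloneqq V\one_{P_{4i+b_0+\delta}},
\]
each with finitely many nonzero summands. Fix $b_0$ and $\delta$. The pairs $(U_{(i)},V_{(i)})$, $i\in\Z$, are independent, because consecutive pairs are separated by at least one full block of length $2\bar K$.

The summands with $i=i'$ are therefore independent. After centering, their sum has mean squared H-S norm $\lesssim KK'R$ by Lemma \ref{lem:near}.

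The summands with $i\ne i'$ are centered, and we apply the usual decoupling argument, see \cite{Vershynin}, Section 6.1. Let $\mathcal I$ be a random set containing each index independently with probability $1/2$. Then
\[
\sum_{i\ne i'}B(U_{(i)},V_{(i')})=4\,\E_{\mathcal I}\,B\Big(\sum_{i\in\mathcal I}U_{(i)},\sum_{i'\notin\mathcal I}V_{(i')}\Big).
\]
For fixed $\mathcal I$, the two arguments on the right are independent. So $V$ can be replaced by an independent copy $\tilde V$ without changing the distribution. The resulting operator is the conditional expectation of $B(\sum_iU_{(i)},\sum_{i'}\tilde V_{(i')})$ given $(U_{(i)})_{i\in\mathcal I}$ and $(\tilde V_{(i')})_{i'\notin\mathcal I}$. Jensen's inequality and Lemma \ref{lem:indep} give
\[
\E\Big\|\sum_{i\ne i'}B(U_{(i)},V_{(i')})\Big\|_q^2\le16\,\E\Big\|B\Big(\sum_iU_{(i)},\sum_{i'}\tilde V_{(i')}\Big)\Big\|_q^2\lesssim KK'R.\qedhere
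\]
\end{proof}

\subsection{Proofs of the main results}

For an interval $A$ put $S_A(U,V)\coloneqq\sum_{k\in A}U_k^{[m]}\otimes V_{k+h}^{[n]}$. Let $A_0$ be the summation range of the estimator, so that $|A_0|=T$, and put
\[
\Delta(U,V)\coloneqq T^{-1}\big(S_{A_0}(U,V)-\E S_{A_0}(U,V)\big).
\]
Taking adjoints interchanges $(\bX,m)$ with $(\bY,n)$ and replaces $h$ by $-h$. We may therefore assume that $n\le m$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Let first $q\ge2$. By \eqref{eq:dyadic}, bilinearity and Minkowski's inequality, it suffices to show for $K$-local $U$ and $K'$-local $V$ that
\begin{align}
\E\|\Delta(U,V)\|_2^2&\le8KK'\,mn/T,\label{eq:locHS}\\
\E\|\Delta(U,V)\|_q^2&\lesssim KK'\,r_q.\label{eq:locq}
\end{align}

Each of the $mn$ blocks of $\Delta(U,V)$ is a centered average of $T$ variables $U_t\otimes V_{t+l}$, with $l$ fixed. These have second moment at most one. For given $t$, the number of $t'$ such that $U_{t'}\otimes V_{t'+l}$ and $U_t\otimes V_{t+l}$ involve a common $\zeta_s$ is at most
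\[
(4K-3)+(4K'-3)+2(2K+2K'-3)\le8KK'.
\]
This proves \eqref{eq:locHS}.

For \eqref{eq:locq}, recall that $d=n\wedge T$ and $L=L_q(d)$. If $|A|=d$, then $S_A(U,V)=M(V)M(U)^*$, where the Toeplitz matrices $M(U)\colon\R^d\to\cH^m$ and $M(V)\colon\R^d\to\cH_\star^n$ have the columns $U_k^{[m]}$ and $V^{[n]}_{k+h}$, $k\in A$. H\"older's inequality for Schatten norms, the Cauchy--Schwarz inequality, Lemma \ref{lem:linear} and $L_{2q}(d)\le2L$ yield
\begin{align}
\E\|S_A(U,V)\|_q^2&\le\nu_4^2\big(\|M(U)\|_{2q}\big)\,\nu_4^2\big(\|M(V)\|_{2q}\big)\notag\\
&\lesssim KK'd^{2/q}(m+dL)(n+dL)\lesssim KK'\,T^2r_q.\label{eq:prod}
\end{align}
In the last step we used $mn\le mnT/d$ and $d^2\le(m\wedge T)(n\wedge T)$. Centering changes this bound by a factor of at most four. If $T\le n$, we take $A=A_0$ and obtain \eqref{eq:locq}.

Let now $T>n$ and $J\coloneqq A_0+h$. The $(j,i)$ block of $B(U,V)$ equals $\sum_{k\in\Z}U_{k-i}\otimes(V\one_J)_{k+h-j}$. Let $A_-$ consist of the first $n$ elements of $A_0$, and $A_+$ of the $n$ integers following $A_0$. The vector $(V\one_J)^{[n]}_{k+h}$ vanishes for $k\notin A_0\cup A_+$, and $(V\one_{\Z\setminus J})^{[n]}_{k+h}$ vanishes for $k\in A_0\setminus A_-$. Hence
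\[
S_{A_0}(U,V)=B(U,V)-S_{A_+}(U,V\one_J)+S_{A_-}(U,V\one_{\Z\setminus J}).
\]
Lemma \ref{lem:B} applies to the first term and \eqref{eq:prod} to the other two. This proves \eqref{eq:locq}.

Finally, let $1\le q<2$. Since $\|x\otimes y\|_1=\|x\|\|y\|$ and $\nu_4^2(X_k^{[m]})\le m\Theta_{\bX}^2$, and likewise for $\bY$, we have $\E\|\Delta\|_1^2\le4mn\,\Theta_{\bX}^2\Theta_{\bY}^2$. The claim follows from $\|\Delta\|_q\le\|\Delta\|_1^{2/q-1}\|\Delta\|_2^{2-2/q}$, H\"older's inequality and the case $q=2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
(a) By stationarity and independence, $T\Delta$ has the distribution of
\[
S\coloneqq\Big(\sum_{k=1}^TX_{k-i}Y_{k-j}\Big)_{0\le j<n,\,0\le i<m}=M(\bY)M(\bX)^\top,
\]
with Toeplitz matrices $M(\bX)$ of size $m\times T$ and $M(\bY)$ of size $n\times T$. With $\mu=m\wedge T$, we have to show that
\begin{align}\label{eq:four}
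d^{-2/q}\,\E\|S\|_q^2\gtrsim\max\{mnT/d,\ mdL,\ \mu dL^2,\ TdL\}.
\end{align}
Since $S$ has rank at most $d$, we have $\E\|S\|_q^2\ge d^{2/q-1}\E\|S\|_2^2=d^{2/q-1}mnT$. This is the first bound. For $d\le8$ it implies the other three, so let $d\ge9$ and $a\coloneqq\lfloor d/3\rfloor$. We use two observations.

First, let $\xi_f$, $1\le f<a/2$, be i.i.d.\ and nonnegative. Then
\begin{align}\label{eq:count}
\Prob(\xi_1\ge x)\ge e^{-L}/8\quad\Longrightarrow\quad\E\|(\xi_f)_f\|_{\ell^q}^2\gtrsim d^{2/q}x^2.
\end{align}
Indeed, the number of $f$ with $\xi_f\ge x$ is binomial with mean $\lambda\gtrsim de^{-L}\ge e^{-2}$. By the Paley--Zygmund inequality it is at least $\lambda/2$ with probability $\gtrsim1$. Moreover, $(\lambda/2)^{2/q}\gtrsim d^{2/q}$ because $L\le q$.

Second, consider Gaussian white noise on an interval of length $ua$, $u\in\N$. Its conditional expectation given the sums over the residue classes modulo $a$ is $u^{-1/2}g_{s\bmod a}$, where $g$ is standard Gaussian in $\R^a$. We call this \emph{periodizing}. By Jensen's inequality, $\E\|S\|_q^2$ and $\E\|M(\bY)\|_q^2$ do not increase if each process is periodized on some disjoint intervals and set to zero elsewhere. The normalized discrete Fourier coefficients $z_f$ of $g$, $1\le f<a/2$, are i.i.d.\ standard complex Gaussian, so $\Prob(|z_f|^2\ge x)=e^{-x}$.

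For the second bound in \eqref{eq:four}, note that $\|S\|_q^2=\|SS^\top\|_{q/2}$ and that $\E M(\bX)^\top M(\bX)$ is $m$ times the identity. Jensen's inequality gives $\E\|S\|_q^2\ge m\,\E\|M(\bY)\|_q^2$. Periodizing on an interval of length $2a$ turns an $a\times a$ corner of $M(\bY)$ into a circulant whose singular values include $\sqrt{a/2}\,|z_f|$. Now \eqref{eq:count} with $\xi_f=|z_f|$ and $x=\sqrt L$ gives $\E\|M(\bY)\|_q^2\gtrsim d^{2/q}dL$.

For the last two bounds, let $u,w\in\N$ satisfy $ua\le m$ and $3uaw\le T$. For $0\le b<w$, periodize $\bY$ on $3uab+(0,ua]$ and $\bX$ on $3uab+(-ua,2ua]$, and set both to zero elsewhere. For $j<a$ and $i<ua$, the $(j,i)$ entry of $S$ becomes
\[
\frac1{\sqrt3}\sum_{b<w}\ \sum_{t\bmod a}g_{b,\,t+j-i}\,g'_{b,t},
\]
where the $g_b,g'_b$ are independent standard Gaussian vectors indexed modulo $a$. This submatrix consists of $u$ copies of one circulant placed side by side. Its singular values include $a\sqrt{u/3}\,\xi_f$, $1\le f<a/2$, where $\xi_f\coloneqq|\sum_bz_{bf}\overline{z'_{bf}}|$.

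Take $u=\lfloor\mu/(3a)\rfloor$ and $w=1$. Then $\Prob(\xi_f\ge L/2)\ge e^{-L}$ and $a^2u\asymp\mu d$, so \eqref{eq:count} gives the third bound. Next take $u=1$ and $w=\lfloor T/(3a)\rfloor$. Then $\xi_f^2$ is distributed as $|z|^2\sum_b|z'_{bf}|^2$ with an independent standard complex Gaussian $z$. By the Paley--Zygmund inequality, the sum is at least $w/2$ with probability at least $1/8$. Hence $\Prob(\xi_f^2\ge wL/2)\ge e^{-L}/8$. Since $a^2w\asymp Td$, \eqref{eq:count} gives the fourth bound.

(b) Let $X_t$ be uniform on $\{\pm e_1,\dots,\pm e_p\}$ for orthonormal $e_i\in\cH$, let $Y_t$ be defined likewise in $\cH_\star$, and take $\zeta_t=(X_t,Y_t)$. For large $p$, with probability at least $1/2$, the finitely many $X_t$ in the estimator are orthonormal, and so are the $Y_t$. On this event the $X_k^{[m]}$, $k\in A_0$, are orthogonal with norm $\sqrt m$, and the $Y^{[n]}_{k+h}$ are orthogonal with norm $\sqrt n$. The estimator has mean zero, so $\Delta$ has $T$ singular values equal to $\sqrt{mn}/T$, and $\|\Delta\|_q^2=r_q$.
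\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:const}}]
By \eqref{eq:mono} and Proposition \ref{prop:dep}, $\rho_{\bX}(k)\lesssim\Theta_{\bX}(k+1)^{-1/2}$, and hence $\sum_k\rho^2_{\bX}(k)\lesssim\Theta_{\bX}^2$. With $j=\lfloor|k|/2\rfloor$, the $\sigma$-fields $\cF_{0,j}$ and $\cF_{k,j}$ are independent, which gives $|\gamma_{\bX}(k)|\le2\rho_{\bX}(0)\rho_{\bX}(j)$. So $\gamma_{\bX}$, and likewise $\gamma_{\bY}$, is square summable, and the series converges absolutely.

Put $\mathcal E(\bX,\bY)\coloneqq(\frac T{mn}\E\|\Delta(\bX,\bY)\|_2^2)^{1/2}$. Let $\tilde\bY$ be the copy of $\bY$ built from an independent copy $(\tilde\zeta_t)$ of $(\zeta_t)$. A blockwise computation gives
\[
\mathcal E^2(\bX,\tilde\bY)=\sum_{|k|<T}\Big(1-\frac{|k|}T\Big)\gamma_{\bX}(k)\gamma_{\bY}(k),
\]
which tends to the stated limit. It remains to prove that $\mathcal E(\bX,\bY)-\mathcal E(\bX,\tilde\bY)\to0$.

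The bound \eqref{eq:locHS} also applies with the independent sequence $((\zeta_t,\tilde\zeta_t))_t$. Cutting off the series \eqref{eq:dyadic} at $j=j_0$ therefore changes both quantities by an amount that tends to zero as $j_0\to\infty$, uniformly in $h,m,n,T$. So we may assume that $X_t$ and $Y_t$ are $\cF_{t,K}$-measurable for a fixed $K$. Stationarity is not used in the rest of the proof.

The $(j,i)$ block of $\Delta$ involves the products $X_t\otimes Y_{t+l}$ with $l=h+i-j$. If $|l|\ge4K$, they are centered, and
\[
\E\big[\langle X_t,X_{t'}\rangle\langle Y_{t+l},Y_{t'+l}\rangle\big]=\E\langle X_t,X_{t'}\rangle\,\E\langle Y_{t+l},Y_{t'+l}\rangle.
\]
Indeed, for $|t-t'|<2K$ the two inner products are independent. Otherwise, the earliest of the four time points has distance at least $2K$ from the other three, and both sides vanish. Such blocks thus contribute equally to $\mathcal E^2(\bX,\bY)$ and $\mathcal E^2(\bX,\tilde\bY)$.

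By \eqref{eq:locHS} with $m=n=1$, every other block contributes at most $8\Theta_{\bX}^2\Theta_{\bY}^2/(mn)$ to either quantity. The proportion of pairs $(j,i)$ with $|h+i-j|<4K$ is at most $8K/(m\vee n)$, and it is zero if $|h|\ge4K+(m\vee n)$. It therefore tends to zero as $\max\{|h|,m,n\}\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:cov}}]
Here $N\ge N'=N-|h|-m+1>N/2\ge m$. So $d=m$ and $r_q\asymp m^{2/q}\omega(mL_q(m)/N)$, and Theorem \ref{thm:upper} gives the upper bound. For Gaussian white noise in $\R^2$, the error contains as a submatrix the error of the cross-covariance estimator of the two coordinates. Theorem \ref{thm:lower}(a) applies to this submatrix.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:nec}}]
We may assume that $b_k\to0$, since otherwise $b_k$ can be replaced by $b_k/\sqrt k$. For $i\ge1$ and $2^{i-1}\le j<2^i$ put $w_j\coloneqq2^{-(i-1)/2}(b_{2^i}-b_{2^{i+1}})\ge0$. If $2^{i-1}\le k<2^i$, then
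\[
\Big(\sum_{j\ge k}w_j^2\Big)^{1/2}\le\sum_{r\ge i}(b_{2^r}-b_{2^{r+1}})=b_{2^i}\le b_k.
\]
On the other hand, interchanging the order of summation and using Cauchy's condensation test,
\[
\sum_jw_j=\sum_{r\ge1}2^{(r-1)/2}(b_{2^r}-b_{2^{r+1}})\gtrsim\sum_{i\ge1}2^{i/2}b_{2^i}=\infty.
\]
Let $\varepsilon_t=(\eta_t,g_t)$, with i.i.d.\ uniform signs $\eta_t$ independent of $g$, and define
\[
Z_t\coloneqq\sum_{j\ge1}w_jg_{t-j},\qquad X_t\coloneqq\eta_t(1+Z_t/2).
\]
This process is centered, has all moments, and satisfies $\nu_4(X_k-X_k^{(k)})\le3^{1/4}2^{-1/2}b_k\le b_k$. We have $X_t^2=1+Z_t+Z_t^2/4$, and the linear and quadratic terms are uncorrelated. All covariances of $(Z_t)$ are nonnegative, so monotone convergence gives
\[
N\,\E|\hat\sC_{\bX}-\sC_{\bX}|^2\ge\sum_{|k|<N}\Big(1-\frac{|k|}N\Big)\E Z_0Z_k\longrightarrow\Big(\sum_jw_j\Big)^2=\infty.\qedhere
\]
\end{proof}

\end{document}
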